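# Sharp Norm Slacks against False Dominance in Empirical Portfolio Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

A portfolio that dominates a benchmark at second order in a sample may fail to do so in the population. This note determines how large a slack, proportional to the $\ell_p$ distance from the benchmark, excludes such False Dominance. The $T$ return vectors are iid, have finite second moments and lie in a known subset of $\mathbb R^d$. The slack is imposed on the dominance inequalities that this set does not already guarantee. A multiplier equal to the expected dual-norm error of the sample mean, plus a remainder of order $T^{-1/2}$, controls the False Dominance probability for all portfolios at once. An earlier bound of Arvanitis needed order $T^{-1/d}$ and a square-exponential moment. With the same confidence, every portfolio whose normalized population margin is at least twice the multiplier is retained. Examples with a growing number of assets show that, for every $p$, the leading constants one and two are asymptotically best possible, the second among all set estimators. Under a Slater condition the opportunity loss is of order $T^{-1/2}$.

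JEL Codes: C44, C58, G11.
MSC2020: 60E15, 62C20, 62P20.

Keywords: Portfolio optimization, Stochastic dominance, $\ell_p$ regularization, False dominance, Contraction inequality, Minimax lower bound.

## 1 Introduction

Optimization under stochastic dominance (SD) constraints [1] selects a portfolio among those that every risk averter prefers to a benchmark. In practice the constraints are evaluated on a sample, which exposes the choice to False Dominance (FD) in the population. A common remedy is to penalize the distance between the portfolio $\lambda$ and the benchmark $\tau$.

Arvanitis [2, Proposition 2] bounds the non-asymptotic probability of FD for portfolios that satisfy the empirical SD inequalities with slack $\xi\|\lambda-\tau\|_p$. The bound assumes iid returns with a square-exponential moment. It requires the product of $\xi$ and the smallest distance of a falsely dominant solution from the benchmark to exceed a multiple of $T^{-1/d}$. It also concerns FD only on an auxiliary event. Optimality of the bound is left open there.

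Finite-sample guarantees for Wasserstein-robust SD constraints are given in [3]. Radii of order $T^{-1/2}$, sometimes with logarithmic or dimensional factors, are known in Distributionally Robust Optimization (DRO); see [4], [5], [6] and [7]. The closest such result is the dimension-free bound of Boedihardjo [8] for the max-sliced Wasserstein distance. Applied to SD, it gives a slack proportional to $\|\lambda\|+\|\tau\|$, with an unspecified constant. That slack does not shrink near the benchmark, so it does not justify the penalty above. Bounds proportional to the distance from a fixed parameter appear in the Lasso literature [9], [10], for a single loss function. Dominance requires all concave utilities and all distances from the benchmark simultaneously.

This note shows that this double uniformity costs only an additive remainder. For iid returns with finite second moments, the multiplier that protects every risk averter is the one needed by a risk-neutral investor, plus a term of order $T^{-1/2}$ that depends on $d$ only through moments. Given a known set containing the support, this yields an FD bound with no auxiliary event and no lower bound on $\|\lambda-\tau\|_p$ (Proposition 2). In a sequence of markets of growing dimension, the leading constant is an exact threshold, and no other set estimator can detect smaller dominance margins to first order (Proposition 3). I am not aware of an earlier sharp constant, or matching lower bound, for this problem.

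Section 2 sets out the framework and the regularized problem. Section 3 derives the radius of the associated robust problem, the FD bounds and their sharpness, and ends with extensions and limitations.

## 2 Stochastic dominance and portfolio optimization framework

The return vectors $X,X_1,X_2,\dots$ are iid with law $\mathbb P$ on $\mathbb R^d$, and $\mathbb E\|X\|_2^2<\infty$. The support of $\mathbb P$ lies in a known closed set $\mathcal X$, possibly unbounded. The empirical distribution of $X_1,\dots,X_T$ is $\mathbb P_T$, and $\mathbb Qh$ denotes $\int h\,d\mathbb Q$. The portfolio set $\Lambda\subset\mathbb R^d$ is convex and compact, and contains $\tau$ and at least one other point. The exponents $p,q\in[1,\infty]$ are conjugate.

Let $\mathcal U_2$ be the set of nondecreasing, concave, 1-Lipschitz functions on $\mathbb R$. It contains the Russell–Seo utilities $v_z(y):=-(z-y)_+$; see [11]. Put
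$$D(u,\lambda,\mathbb Q):=\int\big(u(\lambda'x)-u(\tau'x)\big)\,d\mathbb Q(x).$$
The portfolios that dominate the benchmark at second order form the set
$$\Lambda^{\succeq}_{\mathbb P}:=\{\lambda\in\Lambda: D(v_z,\lambda,\mathbb P)\ge0\ \ \forall z\in\mathbb R\}.$$
For every $u\in\mathcal U_2$,
$$u(y)-u(\tilde y)=u'(\infty)(y-\tilde y)+\int\big(v_z(y)-v_z(\tilde y)\big)\,\pi(dz),\tag{1}$$
where $\pi=-du'\ge0$ and $u'(\infty)+\pi(\mathbb R)\le1$. Also $y-\tilde y=\lim_{z\to\infty}(v_z(y)-v_z(\tilde y))$. Hence dominance implies $D(u,\lambda,\mathbb P)\ge0$ for all $u\in\mathcal U_2$.

### 2.1 Regularized formulation of portfolio optimization

Define the *floor* of $\lambda$ as its worst return among the outcomes where it trails the benchmark:
$$z(\lambda):=\inf\{\lambda'x:\ x\in\mathcal X,\ \lambda'x<\tau'x\}\in[-\infty,\infty].$$
The inequality $v_z(\lambda'x)\ge v_z(\tau'x)$ holds on all of $\mathcal X$ if and only if $z\le z(\lambda)$. Only thresholds above the floor therefore need statistical evidence. For $\xi\ge0$ let
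$$\Lambda(\mathbb Q,\xi):=\{\lambda\in\Lambda:\ D(v_z,\lambda,\mathbb Q)\ge\xi\|\lambda-\tau\|_p\ \ \forall z>z(\lambda)\}.\tag{2}$$
Its members are said to have *margin* $\xi$ under $\mathbb Q$. Note that $\Lambda(\mathbb P,0)=\Lambda^\succeq_{\mathbb P}$. For $u\in\mathcal U_2$, the regularized portfolio is any
$$\lambda_T\in\arg\max_{\lambda\in\Lambda(\mathbb P_T,\xi)}\big\{D(u,\lambda,\mathbb P_T)-\xi\|\lambda-\tau\|_p\big\}.\tag{3}$$

For each $z_0$, the set
$$\{\lambda:z(\lambda)\ge z_0\}=\{\lambda:\lambda'x\ge\min(\tau'x,z_0)\ \ \forall x\in\mathcal X\}\tag{4}$$
is closed and convex. It follows that (2) is compact. It contains $\tau$, so (3) has a solution. Moreover, (3) is a search over the scalar $z_0$ of convex programs, in which $\lambda$ lies in (4) and the slack is imposed for $z>z_0$.

The FD event is
$$\mathcal E(\xi):=\{\Lambda(\mathbb P_T,\xi)\setminus\Lambda^\succeq_{\mathbb P}\ne\emptyset\}.$$
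Outside it, every solution of (3), for every $u$, dominates the benchmark in the population.

The proof of Proposition 2 of [2] uses the slack at every threshold above the lowest possible portfolio return. That requirement defines a subset of $\Lambda(\mathbb P_T,\xi)$, so the FD bounds below cover it. However, $D(v_z,\lambda,\mathbb P_T)\le0$ whenever $z\le\min_t\tau'X_t$. For $\xi>0$ the subset therefore reduces to the benchmark, unless the benchmark attains that lowest return in the sample. This is the reason for introducing the floor.

Strict inequalities above the floor are, in turn, unavoidable. Suppose that a rule has FD probability at most $\alpha$ under every law on $\mathcal X$, and that $D(v_z,\lambda,\mathbb P)\le0$ for some $z>z(\lambda)$. Choose $x\in\mathcal X$ with $v_z(\lambda'x)<v_z(\tau'x)$. Then $\lambda$ is not dominant under $(1-\eta)\mathbb P+\eta\delta_x$ for any $\eta\in(0,1)$. Letting $\eta\downarrow0$ shows that the rule accepts $\lambda$ under $\mathbb P$ with probability at most $\alpha$. This is the argument of Bahadur and Savage [12]; the related difficulty of verifying dominance in the tails is studied in [13].

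## 3 Results

Let $\Theta:=\{(\lambda-\tau)/\|\lambda-\tau\|_p:\lambda\in\Lambda\setminus\{\tau\}\}$, and define
$$\|x\|_\star:=\sup_{\theta\in\Theta}|\theta'x|\le\|x\|_q,\qquad m_T:=\mathbb E\Big\|\frac1T\sum_{t=1}^TX_t-\mathbb EX\Big\|_\star .$$
Let $0<\sigma\le\nu$ be any numbers with
$$\sup_{\theta\in\Theta}\mathbb E(\theta'X)^2\le\sigma^2,\qquad\mathbb E\|X\|_\star^2\le\nu^2,$$
and put $L:=\ln(e\nu/\sigma)$. The choice $\sigma=\nu$, $L=1$ is always allowed. The letter $C$ denotes universal constants, which may change from line to line.

### 3.1 DRO formulation

The discrepancy suited to (2) is
$$\rho(\mathbb Q,\tilde{\mathbb Q}):=\sup_{u\in\mathcal U_2}\ \sup_{\lambda\in\Lambda\setminus\{\tau\}}\frac{|D(u,\lambda,\mathbb Q)-D(u,\lambda,\tilde{\mathbb Q})|}{\|\lambda-\tau\|_p}.$$
As in [6] and [7], it is built from the decision problem. Directly from the definition,
$$\Lambda\big(\mathbb Q,\xi+\rho(\mathbb Q,\tilde{\mathbb Q})\big)\subseteq\Lambda(\tilde{\mathbb Q},\xi).\tag{5}$$
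Thus every feasible portfolio in (3) dominates the benchmark under all laws on $\mathcal X$ in the $\rho$-ball of radius $\xi$ around $\mathbb P_T$. The criterion in (3) is a lower bound for the worst expected utility gain over that ball. It remains to find the radius at which the ball contains $\mathbb P$, that is, to bound $\rho_T:=\rho(\mathbb P_T,\mathbb P)$.

Symmetrization would lose a constant factor, so the sample is Poissonized instead. Let $N$ be Poisson with mean $T$ and independent of the returns, and let $\Pi:=\sum_{t\le N}\delta_{X_t}$. Fix a sign $\iota\in\{-1,1\}$. For a countable class $\mathcal H$ of Borel functions with an integrable envelope, set
$$\Psi(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\iota(\mathbb P_T-\mathbb P)h,\qquad\Gamma(\mathcal H):=\mathbb E\sup_{h\in\mathcal H}\iota(\Pi/T-\mathbb P)h.$$
Both functionals are nonnegative, monotone under inclusion and additive over sums of classes. Neither changes when a fixed function is added to the class.

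No novelty is claimed for the next lemma. Its second part is a monotone version of the contraction principle [14, Theorem 4.12]. Contraction inequalities for asymmetric multipliers also appear in [15].

**Lemma 1.** *Let $\delta:=1/(2\sqrt T)$.*

1. *$(1-\delta)\Psi(\mathcal H)\le\Gamma(\mathcal H)\le(1+\delta)\Psi(\mathcal H)+T^{-1/2}\sup_{\mathcal H}|\mathbb Ph|$.*
2. *If $\phi:\mathbb R\to\mathbb R$ is nondecreasing and 1-Lipschitz, and $\chi$ is the indicator of a Borel set, then $\Gamma(\{\chi\cdot(\phi\circ h):h\in\mathcal H\})\le\Gamma(\mathcal H)$.*

*Proof.* By monotone convergence, $\mathcal H$ may be taken finite.

For the first part put $S_n(h):=\iota\sum_{t\le n}(h(X_t)-\mathbb Ph)$. Then
$$\iota(\Pi-T\mathbb P)h=S_N(h)+\iota(N-T)\mathbb Ph,\qquad \mathbb E(N-T)_+=\mathbb E(T-N)_+\le\delta T.$$
Since $S_n$ is a martingale and $S_n/n$ is a reverse martingale, $\mathbb E\max_hS_n(h)\le\max(n,T)\Psi(\mathcal H)$. This gives the upper bound.

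For the lower bound let $\hat h$ be the first maximizer of $S_T$ in a fixed ordering of $\mathcal H$. It is a symmetric function of $X_1,\dots,X_T$, so $\mathbb ES_n(\hat h)=\min(n,T)\Psi(\mathcal H)$. By independence, $\mathbb E[(N-T)\mathbb P\hat h]=0$. Hence $T\Gamma(\mathcal H)\ge\mathbb E\min(N,T)\,\Psi(\mathcal H)\ge(1-\delta)T\Psi(\mathcal H)$.

For the second part, replacing a member $h$ of a class by $\tilde h$ changes $\Gamma$ by at most $2\mathbb P|h-\tilde h|$. So $\chi$ and all $h$ may be assumed constant on the cells of a finite partition. Then $\iota(\Pi/T-\mathbb P)h=\sum_k\zeta_kh_k$, where $h_k$ is the value on cell $k$ and the $\zeta_k$ are independent and centered. On each cell the map applied is $\phi$ or zero, and both are nondecreasing and 1-Lipschitz. Treating one cell at a time and conditioning on the others, it suffices to show
$$\mathbb E\max_i\big(c_i+\zeta\phi(s_i)\big)\le\mathbb E\max_i(c_i+\zeta s_i)$$
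for a centered $\zeta$ and finitely many real pairs $(c_i,s_i)$.

Among indices with the same value of $\phi(s_i)$, keep one with the largest $c_i$. This preserves the left side and does not increase the right side. Let $i(\zeta)$ be the first maximizer on the left. Adding the optimality inequalities at two values of $\zeta$ shows that $\phi(s_{i(\zeta)})$ is nondecreasing in $\zeta$. The retained values $\phi(s_i)$ are distinct, so $s_{i(\zeta)}$ is nondecreasing too. Since $s-\phi(s)$ is nondecreasing, so is $\psi(\zeta):=s_{i(\zeta)}-\phi(s_{i(\zeta)})$. Evaluating the right side at $i(\zeta)$ shows that it exceeds the left side by at least $\mathbb E[\zeta\psi(\zeta)]=\mathbb E[\zeta(\psi(\zeta)-\psi(0))]\ge0$. □

Let $\mathcal F$ be the class of functions
$$f(x)=\frac{v_z(\lambda'x)-v_z(\tau'x)}{\|\lambda-\tau\|_p},\qquad z\in\mathbb R,\ \lambda\in\Lambda\setminus\{\tau\},$$
and put $\rho_T^\pm:=\sup_{\mathcal F}\pm(\mathbb P_T-\mathbb P)f$. By (1), $\rho_T=\max(\rho_T^+,\rho_T^-)$.

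**Proposition 1** (Radius of Robustness).

1. *For every $T\ge1$,*
$$m_T\le\mathbb E\rho_T\le m_T+\frac{C\nu}{\sqrt T},\qquad\operatorname{Var}\rho_T\le\frac{2\nu^2}T.\tag{6}$$
*If $\|X\|_\star\le b$ almost surely, then $\mathbb E\rho_T^\pm\le m_T+7b/\sqrt T$.*

2. *For all $T\ge1$, $K,y>0$ and $\varepsilon\in(0,1]$, with probability at least $1-e^{-y}-T\Pr(\|X\|_\star>K)$,*
$$\rho_T\le(1+\varepsilon)m_T+C\sigma\sqrt{\frac{L+y}T}+\frac{CK(L+y)}{\varepsilon T}.\tag{7}$$

*Proof.* By continuity and dominated convergence, $(z,\lambda)$ may be restricted to a countable dense set.

*Step 1: separating the direction from the threshold and the scale.* Put
$$\phi(s):=\min(s,0),\quad r:=\|\lambda-\tau\|_p,\quad\theta:=\frac{\lambda-\tau}r,\quad a(x):=\frac{\tau'x-z}r.$$
By positive homogeneity, $f(x)=\phi(a(x)+\theta'x)-\phi(a(x))$. In particular $|f(x)|\le|\theta'x|\le\|x\|_\star$.

The function $a$ is unbounded as $r\to0$, but it can be clipped without changing $f$. Let $\chi$ be an indicator, let $B\ge\chi\|\cdot\|_\star$ be square integrable, and set $\bar a:=\max(-B,\min(a,B))$. Then
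$$\chi f=\phi(\bar a+\chi\,\theta'x)-\phi(\bar a).\tag{8}$$
Indeed, both sides vanish if $\chi=0$ or $a>B$. Both equal $\theta'x$ if $\chi=1$ and $a<-B$. In the remaining case $\chi=1$ and $\bar a=a$.

Let $\mathcal A$ be the class of all $\bar a$, and $\mathcal L$ the class of all $x\mapsto\theta'x$. For $\mathcal A_0\subseteq\mathcal A$, let $\mathcal F_0$ consist of the functions (8) with $\bar a\in\mathcal A_0$. Apply the second part of Lemma 1 to $\phi$, to $s\mapsto-\phi(-s)$, and to multiplication by $\chi$. This gives
$$\Gamma(\mathcal F_0)\le\Gamma(\mathcal A_0+\chi\mathcal L)+\Gamma(-\mathcal A_0)\le\Gamma(\mathcal L)+\Gamma(\mathcal A_0)+\Gamma(-\mathcal A_0).$$
Since $\Psi(\mathcal L)\le m_T$, the first part of Lemma 1 yields, for either sign $\iota$,
$$(1-\delta)\Psi(\mathcal F_0)\le(1+\delta)m_T+\frac\sigma{\sqrt T}+\Gamma(\mathcal A_0)+\Gamma(-\mathcal A_0).\tag{9}$$

*Step 2: bounded returns.* Take $\chi=\mathbb I(\|x\|_\star\le b)$, $B=b$ and $\sigma=\nu=b$. Then
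$$\bar a(x)=-b+\int_{-b}^b\mathbb I(\tau'x>z+rs)\,ds.$$
As $y$ decreases, $M(y):=(\Pi-T\mathbb P)\{x:\tau'x>y\}$ is a martingale that starts from zero and has variance at most $T$.

For such a martingale, with supremum $M^*$ and terminal value $M_\infty$, Doob's inequality reads $s\Pr(M^*>s)\le\mathbb E[M_\infty;M^*>s]$. Integrating over $s>0$ gives $\mathbb E(M^*-M_\infty)^2\le\mathbb EM_\infty^2$. Hence $\mathbb EM^*=\mathbb E(M^*-M_\infty)\le\sqrt T$, which is the bound of [16]. The same holds for $-M$. Therefore $\Gamma(\pm\mathcal A)\le2b/\sqrt T$.

Both $\Psi(\mathcal F)$ and $m_T$ are at most $2b$. So (9) gives $\Psi(\mathcal F)\le m_T+(2+1+4)b/\sqrt T$.

*Step 3: finite second moments.* From now on $B=\chi\|\cdot\|_\star$. The functions $a$ lie in the span of $1$ and $\tau'x$, so they form a VC-subgraph class of index at most four [17, Lemma 2.6.15]. Clipping intersects the subgraphs with one fixed set and unites them with another, which does not raise the index. By [17, Theorem 2.6.7], for every probability measure $Q$ with $0<\|B\|_{Q,2}<\infty$ and every $\epsilon\in(0,1)$,
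$$\mathcal A\text{ is covered by at most }(C/\epsilon)^6\text{ balls of }L_2(Q)\text{-radius }\epsilon\|B\|_{Q,2}.\tag{10}$$
If $B=0$ almost surely, the bounds on $\mathcal A$ below are trivial.

Take $\chi=1$. The uniform entropy inequality [17, Theorem 2.14.1] and (10) give $\Psi(\pm\mathcal A)\le C\nu/\sqrt T$. By Lemma 1, the same bound holds for $\Gamma(\pm\mathcal A)$. Since $\Psi(\mathcal F),m_T\le2\nu$, (9) gives $\mathbb E\rho_T^\pm\le m_T+C\nu/\sqrt T$.

Replacing $X_t$ by $\tilde X_t$ changes each of $\rho_T^+,\rho_T^-,\rho_T$ by at most
$$(\|X_t\|_\star+\|\tilde X_t\|_\star)/T.\tag{11}$$
By the Efron–Stein inequality [18], their variances are at most $2\nu^2/T$. Thus $\mathbb E\rho_T\le\max_\pm\mathbb E\rho_T^\pm+2\nu/\sqrt T$. The lower bound in (6) follows by taking $u(y)=y$ in the definition of $\rho$.

*Step 4: localization.* Take $\chi=\mathbb I(\|x\|_\star\le K)$. By (10), $\mathcal A$ is a union of $J\le(C\nu/\sigma)^6$ sets $\mathcal A_j$, each within $L_2(\mathbb P)$-distance $\sigma$ of some $\bar a_j\in\mathcal A$.

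Corollary 5.1 of [19] gives the following. If a class with bounded envelope $H$ obeys a covering bound of the form (10), and $\sup\mathbb Ph^2\le s^2\le\mathbb PH^2$, then
$$\mathbb E\sup_h|(\mathbb P_T-\mathbb P)h|\le C\big(s\sqrt{l/T}+\|H\|_\infty l/T\big),\qquad l:=\ln(e\|H\|_{\mathbb P,2}/s).$$
Apply this to $\mathcal A_j-\bar a_j$, with $H=2B$ and $s=\min(\sigma,\|H\|_{\mathbb P,2})$. Together with Lemma 1, it gives
$$\Gamma(\pm\mathcal A_j)=\Gamma\big(\pm(\mathcal A_j-\bar a_j)\big)\le C\Delta,\qquad\Delta:=\sigma\sqrt{L/T}+KL/T.$$

Let $\mathcal F_j$ correspond to $\mathcal A_j$, and put $\Psi_j:=\Psi(\mathcal F_j)$. By (9), $\Psi_j\le(1+2/\sqrt T)m_T+C\Delta$. If $m_T\le2K$, then $2m_T/\sqrt T\le\varepsilon m_T+2K/(\varepsilon T)$. Otherwise $\Psi_j\le2K<m_T$. In both cases,
$$\Psi_j\le(1+\varepsilon)m_T+C\Delta+2K/(\varepsilon T).$$

The members of $\mathcal F_j$ are bounded by $K$ and have second moments at most $\sigma^2$. Bousquet's inequality [20] states that, with probability at least $1-e^{-w}$,
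$$\sup_{h\in\mathcal F_j}\iota(\mathbb P_T-\mathbb P)h\le\Psi_j+\sqrt{\frac{2w(\sigma^2+4K\Psi_j)}T}+\frac{2Kw}{3T}.$$
The right side is at most $(1+\varepsilon)\Psi_j+\sigma\sqrt{2w/T}+3Kw/(\varepsilon T)$. Take $w=y+\ln(2J)\le y+CL$, apply a union bound over $j$ and $\iota$, and replace $\varepsilon$ by $\varepsilon/3$. This proves (7) for the class $\chi\mathcal F$.

To remove the truncation, assume $T\Pr(\|X\|_\star>K)\le1$, since otherwise there is nothing to prove. By the Cauchy–Schwarz inequality, $|\mathbb Pf-\mathbb P\chi f|\le\sigma/\sqrt T$. Finally, $\mathbb P_Tf=\mathbb P_T\chi f$ for all $f$, outside an event of probability at most $T\Pr(\|X\|_\star>K)$. □

The quantity $m_T$ is the expected error for the risk-neutral utility alone. By (6), all other utilities and all scales together add at most $C\nu/\sqrt T$. Identity (8) absorbs the threshold and the scale into a two-parameter class. No union bound over scales is needed, so no factor $\ln T$ or $\ln\ln T$ arises.

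### 3.2 Non-asymptotic bounds for the False Dominance probability

**Proposition 2** (False Dominance and Opportunity Loss). *In the iid framework of Section 2, let $T\ge1$, $p\in[1,\infty]$ and $\alpha\in(0,1)$. Suppose that one of the following holds.*

*(a) $\xi\ge m_T+C\nu/\sqrt{\alpha T}$.*

*(b) $\mathbb E\exp(\|X\|_\star^2/\kappa^2)\le2$ and $\xi\ge m_T+C\kappa\sqrt{\ln(e/\alpha)/T}$.*

*(c) $\|X\|_\star\le b$ almost surely and $\xi\ge m_T+b\big(7+\sqrt{2\ln(2/\alpha)}\big)/\sqrt T$.*

*(d) $T\Pr(\|X\|_\star>K)\le\alpha/2$, and $\xi$ is at least the right side of (7) with $y=\ln(2/\alpha)$.*

*Then there is an event of probability at least $1-\alpha$ on which the following hold, for all $u\in\mathcal U_2$ and all solutions $\lambda_T$ of (3).*

1. *No false dominance occurs, and all portfolios with population margin $2\xi$ are retained:*
$$\Lambda(\mathbb P,2\xi)\subseteq\Lambda(\mathbb P_T,\xi)\subseteq\Lambda^\succeq_{\mathbb P}.\tag{12}$$
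*In particular, $\Pr(\mathcal E(\xi))\le\alpha$.*

2. *The solution obeys the oracle inequality*
$$D(u,\lambda_T,\mathbb P)\ge\max_{\lambda\in\Lambda(\mathbb P,2\xi)}\big\{D(u,\lambda,\mathbb P)-2\xi\|\lambda-\tau\|_p\big\}.\tag{13}$$

3. *Let $\lambda^\star$ maximize $D(u,\cdot,\mathbb P)$ over $\Lambda^\succeq_{\mathbb P}$. Assume the following Slater condition: for some $z_0\in\mathbb R$, $\lambda^\circ\in\Lambda$ and $\gamma>0$, both $z(\lambda^\star)$ and $z(\lambda^\circ)$ are at least $z_0$, and $D(v_z,\lambda^\circ,\mathbb P)\ge\gamma$ for all $z>z_0$. Then, with $R:=\max(\|\lambda^\star-\tau\|_p,\|\lambda^\circ-\tau\|_p)$,*
$$0\le D(u,\lambda^\star,\mathbb P)-D(u,\lambda_T,\mathbb P)\le2\xi R\Big(1+\frac{D(u,\lambda^\star,\mathbb P)}\gamma\Big).\tag{14}$$

*Proof.* The event is $\{\rho_T\le\xi\}$. Its probability is at least $1-\alpha$ in each case.

Case (a) follows from (6) and Chebyshev's inequality.

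In case (b) one may take $\nu=\kappa$. By (11), the Doob martingale differences $d_t$ of $\rho_T$ satisfy $|d_t|\le(\|X_t\|_\star+\kappa)/T$. Given the past, they are centered with sub-Gaussian norm at most $C\kappa/T$. Their conditional moment generating functions at $s$ are therefore at most $\exp(Cs^2\kappa^2/T^2)$ [21, Proposition 2.5.2]. Chernoff's bound gives $\Pr(\rho_T>\mathbb E\rho_T+s)\le\exp(-Ts^2/(C\kappa^2))$, and (6) completes the argument.

In case (c), (11) and McDiarmid's inequality [18] give $\Pr(\rho_T^\pm>\mathbb E\rho_T^\pm+s)\le\exp(-Ts^2/(2b^2))$. Combine the two signs with $\mathbb E\rho_T^\pm\le m_T+7b/\sqrt T$.

Case (d) is the second part of Proposition 1.

Now assume $\rho_T\le\xi$. Two applications of (5) give (12). Any $\lambda\in\Lambda(\mathbb P,2\xi)$ is then feasible in (3), so
$$\begin{aligned}D(u,\lambda_T,\mathbb P)&\ge D(u,\lambda_T,\mathbb P_T)-\xi\|\lambda_T-\tau\|_p\\&\ge D(u,\lambda,\mathbb P_T)-\xi\|\lambda-\tau\|_p\\&\ge D(u,\lambda,\mathbb P)-2\xi\|\lambda-\tau\|_p.\end{aligned}$$
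This is (13).

The first inequality in (14) holds because $\lambda_T\in\Lambda^\succeq_{\mathbb P}$. Put $s:=2\xi R/\gamma$. If $s\ge1$, the second follows from $D(u,\lambda_T,\mathbb P)\ge0$. Otherwise let $\lambda_s:=(1-s)\lambda^\star+s\lambda^\circ$. By (4), $z(\lambda_s)\ge z_0$. By concavity, for $z>z_0$,
$$D(v_z,\lambda_s,\mathbb P)\ge s\gamma=2\xi R\ge2\xi\|\lambda_s-\tau\|_p.$$
Hence $\lambda_s\in\Lambda(\mathbb P,2\xi)$. Since $\lambda^\circ$ is dominant, concavity also gives $D(u,\lambda_s,\mathbb P)\ge(1-s)D(u,\lambda^\star,\mathbb P)$. Inserting $\lambda_s$ in (13) proves (14). □

In a fixed market $m_T=O(T^{-1/2})$. For $p=2$, for example, $m_T\le\sqrt{\operatorname{tr}\operatorname{Var}(X)/T}$. Case (a) therefore replaces the order $T^{-1/d}$ of [2] by $T^{-1/2}$ under second moments alone.

Under the moment assumption of [2], case (b) applies. It gives
$$\Pr(\mathcal E(\xi))\le\exp\Big(1-\frac{T(\xi-m_T)_+^2}{C\kappa^2}\Big)\qquad\text{for all }T\ge1,\ \xi\ge0.$$

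If $p=1$ and all asset returns lie in $[-b,b]$, Hoeffding's lemma gives $m_T\le b\sqrt{2\ln(2d)/T}$. The FD probability is then at most $\alpha$ as soon as
$$T\ge\frac{b^2}{\xi^2}\Big(\sqrt{2\ln(2d)}+7+\sqrt{2\ln(2/\alpha)}\Big)^2 .$$
This sample size is explicit and logarithmic in $d$, whereas making $T^{-1/d}$ small takes a sample size exponential in $d$.

The opportunity loss bound of [2] contains the random distance $\|\lambda_T-\lambda^\star\|_p$, for which no rate is given. Inequality (14) has a deterministic right side, at the price of the Slater condition. Inequality (13) needs no such condition.

### 3.3 Sharpness of the bounds

Let $n:=d-3$ and let $Z$ be standard normal in $\mathbb R^n$. Put
$$g_n:=\mathbb E\|Z\|_q,\qquad s_n:=\max_{\|w\|_p\le1}\|w\|_2,\qquad k_n:=(g_n/s_n)^2,\qquad\xi^*:=g_n/\sqrt T.$$
For $p=1$ one has $k_n\sim2\ln n$ and $\xi^*\sim\sqrt{2\ln d/T}$. For $p>1$, $k_n$ is of order $n^{\min(1,2/q)}$. In all cases $k_n\to\infty$.

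A *set estimator* is any subset $\hat\Lambda\subseteq\Lambda$ that depends on the sample, subject to joint measurability of the events below in the sample and the parameter.

**Proposition 3** (Sharp Thresholds). *Fix $p\in[1,\infty]$ and $\varepsilon\in(0,1/2)$. Let $n\to\infty$ and $T/k_n\to\infty$. There are markets $(\mathcal X,\Lambda,\tau)$, with $\mathcal X$ compact, and families $\mathcal P$ of laws on $\mathcal X$, such that $\sup_{\mathcal P}m_T\le(1+o(1))\xi^*$ and the following hold.*

1. *For $\xi=(1+\varepsilon)\xi^*$, the inclusions (12) hold with probability tending to one, uniformly over $\mathcal P$.*
2. *For every sequence of set estimators,*
$$\inf_{\mathbb P\in\mathcal P}\Pr\Big(\Lambda\big(\mathbb P,(2-\varepsilon)\xi^*\big)\subseteq\hat\Lambda\subseteq\Lambda^\succeq_{\mathbb P}\Big)\to0.$$
3. *For $0\le\xi\le(1-2\varepsilon)\xi^*$, one has $\sup_{\mathbb P\in\mathcal P}\Pr(\mathcal E(\xi))\to1$.*

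*Proof.* Implied constants may depend on $\varepsilon$. The assumptions give $\xi^*=o(s_n)$ and $s_n/\sqrt T=o(\xi^*)$. The map $\|\cdot\|_q$ is $s_n$-Lipschitz for the Euclidean norm. By Gaussian concentration [18], $\operatorname{Var}\|Z\|_q\le s_n^2$, and each tail of $\|Z\|_q-g_n$ beyond $ys_n$ has probability at most $e^{-y^2/2}$.

*The market.* Set
$$\eta:=\varepsilon/24,\qquad c:=4s_n/\eta,\qquad A:=g_n+s_n\big(1+2\sqrt{\ln T}\big).$$
A state $S$, independent of $Z$, equals $-1,0,1$ with probabilities $\eta,1-2\eta,\eta$. For $\|\vartheta\|_q\le s_n$, put $G:=\vartheta+Z\,\mathbb I(\|Z\|_q\le A-s_n)$, which has mean $\vartheta$. Let $\mathbb P_\vartheta$ be the law of
$$X=\Big((A+2c)S,\ \tfrac c\eta\mathbb I(S=-1),\ -\tfrac c\eta\mathbb I(S=1),\ G\,\mathbb I(S=0)\Big).$$
These laws form $\mathcal P$. The set $\mathcal X$ consists of all vectors of this form with $\|G\|_q\le A$. The benchmark is the first asset, and
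$$\Lambda:=\big\{\tau+\omega(0,\eta,\eta r,w):\ \omega\in[0,1],\ r\in[\tfrac12,\tfrac32],\ \|w\|_p\le1\big\}.$$
This set is convex and compact, and $\|\lambda-\tau\|_p\le1+3\eta$ on it.

In the states $-1,0,1$, the return in excess of the benchmark is $\omega c$, $\omega w'G$ and $-\omega cr$ respectively. Its mean is $\omega\mu_\vartheta(r,w)$, where
$$\mu_\vartheta(r,w):=4s_n(1-r)+(1-2\eta)w'\vartheta.$$
A portfolio can trail the benchmark only in states $0$ and $1$, so $z(\lambda)\ge-A$. Since $v_z(y)=y-z-(y-z)_+$,
$$D(v_z,\lambda,\mathbb P_\vartheta)=\omega\mu_\vartheta(r,w)+\mathbb E\big[(\tau'X-z)_+-(\lambda'X-z)_+\big].$$

For $z\ge-A$ the last expectation is nonnegative. State $-1$ contributes zero. If $z\ge A$, state $0$ contributes zero and state $1$ a nonnegative amount. If $-A\le z<A$, state $1$ contributes $\eta\omega cr\ge2\omega s_n$, and state $0$ at least $-\omega\mathbb E|w'G|\ge-2\omega s_n$.

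Consequently, for portfolios with $\omega=1$ and any $m\ge0$,
$$\mu_\vartheta\ge(1+3\eta)m\ \Rightarrow\ \lambda\in\Lambda(\mathbb P_\vartheta,m),\qquad\mu_\vartheta<0\ \Rightarrow\ \lambda\notin\Lambda^\succeq_{\mathbb P_\vartheta}.\tag{15}$$

*Part 1.* Here $\|x\|_\star\le|x_2|+|x_3|+\|(x_4,\dots,x_d)\|_q$. The second and third coordinates, and the term $\vartheta\,\mathbb I(S=0)$, contribute $O(s_n/\sqrt T)$ to $m_T$.

The remaining contribution is $\mathbb E\|T^{-1}\sum_t\chi_tZ_t\|_q$, where $\chi_t:=\mathbb I(S_t=0,\|Z_t\|_q\le A-s_n)$. The vector $\chi_tZ_t$ is the average of $Z_t$ and $(2\chi_t-1)Z_t$. The latter is standard normal, because $\chi_t$ is even in $Z_t$. So this contribution is at most $\xi^*$, and $m_T\le(1+o(1))\xi^*$ uniformly over $\mathcal P$.

One may take $\sigma$ of order $s_n$ and $\nu$ of order $g_n$, so that $L=O(\ln k_n)$. Also $\|X\|_\star\le K:=A+c/\eta$. Apply (7) with $y=\ln k_n$ and with $\varepsilon/2$ in place of $\varepsilon$. Divided by $\xi^*$, its two remainder terms are
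$$O\Big(\sqrt{\frac{\ln k_n}{k_n}}\Big)\quad\text{and}\quad O\Big(\frac{\sqrt{\ln T}\,\ln k_n}{\sqrt T}\Big).$$
Both vanish, since $k_n\to\infty$ and eventually $k_n\le T$. Thus
$$\sup_{\mathcal P}\Pr\big(\rho_T>(1+\varepsilon)\xi^*\big)\to0,\tag{16}$$
and (5) gives the claim.

*Part 2.* Put $m:=(2-\varepsilon)\xi^*$, and take $n$ so large that $(1+3\eta)m\le s_n$. Call $\vartheta$ *compatible* with $\hat\Lambda$ if $\|\vartheta\|_q\le s_n$ and $\Lambda(\mathbb P_\vartheta,m)\subseteq\hat\Lambda\subseteq\Lambda^\succeq_{\mathbb P_\vartheta}$.

Let $\vartheta$ and $\tilde\vartheta$ both be compatible. Choose $w$ with $\|w\|_p\le1$ and $w'(\vartheta-\tilde\vartheta)=\|\vartheta-\tilde\vartheta\|_q$. Since $4s_n(1-r)$ ranges over $[-2s_n,2s_n]$, some admissible $r$ has $\mu_\vartheta(r,w)=(1+3\eta)m$. By (15), the corresponding portfolio lies in $\hat\Lambda$, and hence $\mu_{\tilde\vartheta}(r,w)\ge0$. Subtracting,
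$$\|\vartheta-\tilde\vartheta\|_q\le\frac{1+3\eta}{1-2\eta}\,m\le(1+6\eta)m\le2h,\qquad h:=(1-\varepsilon/4)\xi^*.$$
So the compatible parameters lie in a closed convex set of $\ell_q$-diameter at most $2h$.

Now draw $\vartheta$ from the prior $N(0,I/(\eta T))$, and reveal $S_t$ and $W_t:=\vartheta+Z_t$ for all $t\le T$. The posterior is normal with covariance $I/((1+\eta)T)$. By Markov's inequality, the prior probability of $\|\vartheta\|_q>s_n$ is at most $\sqrt{k_n/(\eta T)}=o(1)$. The probability that some $Z_t$ is truncated is at most $1/T$.

Outside these two events the return sample, and hence $\hat\Lambda$, is a fixed function of the revealed variables. The infimum in the statement is therefore at most $(1+o(1))\sup_VQ(V)+o(1)$. Here $Q:=N(0,I/((1+\eta)T))$, and $V$ ranges over closed convex sets of diameter at most $2h$.

By the symmetry and log-concavity of $Q$ [22],
$$Q(V)=\sqrt{Q(V)Q(-V)}\le Q\Big(\frac{V-V}2\Big)\le\Pr\Big(\|Z\|_q\le\sqrt{1+\eta}\,\big(1-\tfrac\varepsilon4\big)g_n\Big).$$
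Since $\sqrt{1+\eta}\,(1-\varepsilon/4)\le1-\varepsilon/8$, the last probability is at most $\exp(-\varepsilon^2k_n/128)\to0$.

*Part 3.* By (5) and (16), $\Lambda(\mathbb P,(2-\varepsilon)\xi^*)\subseteq\Lambda(\mathbb P_T,\xi)$ with probability tending to one, uniformly over $\mathcal P$. Apply part 2 to $\hat\Lambda=\Lambda(\mathbb P_T,\xi)$. Along some sequence of laws in $\mathcal P$, the inclusion $\Lambda(\mathbb P_T,\xi)\subseteq\Lambda^\succeq_{\mathbb P}$ must then fail with probability tending to one. □

Since $\varepsilon$ is arbitrary, the coefficient of $m_T$ in case (d) of Proposition 2 cannot be replaced by any number below one. Nor can any other procedure lower the factor two in (12) in general. For $p=1$ the critical multiplier in these markets is $\sqrt{2\ln d/T}$, and for $p=2$ it is $\sqrt{d/T}$, both to first order.

The case $\xi=0$ is the unregularized problem. The second part of Proposition 2 of [2] asserts that regularization eventually lowers the FD probability. In the markets above, it moves the worst-case probability from one to zero.

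### 3.4 Discussion

The results extend to absolutely regular returns by standard blocking. Let the process be stationary with $\beta$-mixing coefficients $\beta(\cdot)$, and let $T=k\ell$. Choose $\xi$ by Proposition 2 for an iid sample of size $k$ from $\mathbb P$, at level $\alpha/\ell$. Each of the $\ell$ subsamples $(X_{j+i\ell})_{0\le i<k}$ is within total variation distance $(k-1)\beta(\ell)$ of an iid sample [23]. By convexity, $\rho_T$ is at most the average of the $\ell$ subsample discrepancies. Hence $\Pr(\rho_T>\xi)\le\alpha+T\beta(\ell)$, and the conclusions of Proposition 2 hold outside this event. Strong mixing alone, the setting raised in [2], is not covered.

Proposition 1 does not use $\mathcal X$. If no informative $\mathcal X$ is known, the floors may equal $-\infty$, and exact dominance can then not be certified by (2). The slack may still be imposed on any chosen set of thresholds, even one that depends on the data. On $\{\rho_T\le\xi\}$ the population inequalities hold at those thresholds, which is restricted dominance in the sense of [13]. Similarly, the inequalities of prospect dominance involve differences of two Russell–Seo utilities, so each is certified by the slack $2\xi\|\lambda-\tau\|_p$.

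Two limitations remain. First, Proposition 3 is an asymptotic worst-case statement about the whole accepted set, and it does not establish optimality of (14) for a single selected portfolio. Second, the multipliers involve $m_T$ and moment parameters. Known upper bounds can be substituted, as in the bounded example of Section 3.2, but a fully data-driven choice that keeps the sharp constant is left for further research.
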